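\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}

\title{Guided Flow Matching with Adaptive Guidance:\\ A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guided flow matching recovers PDE solutions from sparse data by correcting a generative sampler with the gradient of a loss. The main convergence theorem of Zhang and Zhao for their stochastic sampler bounds the final expected loss by $C_{final}\bar\zeta+C_{floor}$, where $\bar\zeta$ is the terminal guidance strength. Its proof combines seven lemmas with a two-phase descent analysis. We give a one-page proof. Writing the update as a convex combination bounds the second moment of the iterates, and the theorem's own parameter conditions then keep the expected loss below $C_{floor}/36$ at every step. This yields the theorem with its explicit constants and its complexity estimate, under fewer hypotheses. No Taylor expansion, fourth moment or descent inequality is needed. The hybrid bound follows in the same way, and a one-dimensional example shows that our bound cannot be improved by more than an absolute factor.
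\end{abstract}

\section{Introduction}

Sparse measurements rarely determine the coefficients and the solution of a partial differential equation (PDE). A generative prior can supply the missing information. In flow matching, the prior is a learned velocity field that carries noise to data. The measurements and the equation enter during sampling, through the gradient of a guidance loss $\Ls$.

\citet{zz} analyze such a method, FM4PDE, in deterministic, stochastic and hybrid forms. Their main convergence result is the theorem titled \emph{Stochastic Convergence Analysis with Adaptive Guidance}. It states that the expected loss of the last prediction satisfies
\begin{equation}\label{eq:target}
V_N\le C_{final}\,\bar\zeta+C_{floor}
\end{equation}
with explicit positive constants, and that an accuracy $\varepsilon>C_{floor}$ is reached in $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps. We show that this theorem follows from the mean-square stability of the sampler.

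\subsection{Related Works}

\paragraph{Guided Generative Samplers.}
Flow matching was developed by \citet{lipman} and \citet{liu}, among others, and \citet{huang} applied guided diffusion to partially observed PDEs. Endpoint prediction alternates with fresh noise and gradient steps also in PnP-Flow \citep{martin}. For a variant of that method, \citet{hurault} proves asymptotic stationarity. The only earlier proof of \eqref{eq:target} that we know is that of \citet{zz}. It bounds second and fourth moments, expands the prediction map in space and time, controls a Jensen gap, and iterates a descent inequality in a final low-noise phase.

\paragraph{Moment Bounds under Dissipativity.}
Using $\norm{x}^2$ as a Lyapunov function for a dissipative recursion is standard. See \citet[Lemma~3.2]{rrt} for Langevin dynamics, and \citet{wj} for the iterates and loss values of stochastic gradient methods. \citet{zz} use this method to obtain our Lemma~\ref{lem:moment}, with the same constant. They also deduce a uniform bound on the loss, which serves as the starting value of their descent. We reprove the lemma by a shorter computation. The new point is that a uniform bound of this kind already lies below $C_{floor}$.

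\subsection{Contributions}

\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \textbf{Stochastic sampler.} We prove $V_k\le C_{floor}/36$ for all $k$ (Theorem~\ref{thm:stoc}). The proof needs no second derivatives or time regularity of the velocity, and no minimum number of steps.
\item \textbf{Deterministic and hybrid samplers.} The hybrid bound follows with the same improvement. For completeness we also prove the deterministic bounds; there we only condense the argument of \citet{zz}.
\item \textbf{Role of the floor.} We show that a positive floor is necessary. We also show that the prediction consistency condition, which \citet{zz} propose for lowering it, cannot hold under the hypotheses of their theorem.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:method} defines the samplers. Sections~\ref{sec:ass} and~\ref{sec:stoc} contain the entire proof of the main theorem, and the rest of Section~\ref{sec:theory} treats the other two samplers. Sections~\ref{sec:disc} and~\ref{sec:conc} interpret the result. Item (iii) is proved in Appendix~\ref{app}.

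\section{Methodology}\label{sec:method}

Let $u_t:\R^d\to\R^d$, $t\in[0,1]$, be the learned velocity field and $\Ls:\R^d\to[0,\infty)$ the guidance loss. In FM4PDE, $\Ls$ is a weighted sum of an observation error and a PDE residual. For a grid $0\le t_0<\dots<t_N\le1$, put $\delta_k=1-t_k$ and $\Delta t_k=t_{k+1}-t_k$. The prediction map and its Jacobian are
\[
\Phi_t(x)=x+(1-t)u_t(x),\qquad J_t(x)=I+(1-t)\nabla u_t(x).
\]

\paragraph{Stochastic Sampler.}
Let $t_N<1$, $c_\zeta>0$ and $\E\norm{x_0}^2<\infty$. Let $\xi_k\sim\mathcal N(0,I)$ be independent of each other and of $x_0$. One step is
\begin{equation}\label{eq:stoc}
\hat x_k=\Phi_{t_k}(x_k),\qquad
g_k=J_{t_k}(x_k)^\top\nabla\Ls(\hat x_k),\qquad
x_{k+1}=t_{k+1}\hat x_k+\delta_{k+1}\xi_k-c_\zeta\delta_k g_k.
\end{equation}
The error is measured by $V_k=\E\,\Ls(\hat x_k)$.

\paragraph{Deterministic Sampler.}
Let $t_0=\epsilon>0$ and $\Delta t_k=\eta t_k$. One step is
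\begin{equation}\label{eq:det}
\begin{gathered}
\tilde x_k=x_k+\Delta t_k u_{t_k}(x_k),\qquad
g_k=(I+\Delta t_k\nabla u_{t_k}(x_k))^\top\nabla\Ls(\tilde x_k),\\
x_{k+1}=\tilde x_k-\Delta t_k(1/t_k-1)\min\{1,G_c/\norm{g_k}\}\,g_k,
\end{gathered}
\end{equation}
where $G_c>0$ is a clipping threshold.

\paragraph{Hybrid Sampler.}
Use \eqref{eq:det} for $k<K$ and \eqref{eq:stoc} for $k\ge K$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

Each assumption below is contained in those of \citet{zz}, and we keep their constants.

\begin{assumption}[Velocity Field]\label{a:u}
The field $u_t$ is $C^1$ in $x$, with $\norm{u_t(x)}\le B_u(1+\norm x)$ and $\norm{\nabla u_t(x)}\le B_J$ for all $t$ and $x$.
\end{assumption}

\begin{assumption}[Dissipativity]\label{a:dis}
There are $\kappa>0$ and $R_0,C_{drift}\ge0$ such that $\inner{x}{u_t(x)}\le-\kappa\norm x^2+C_{drift}$ for all $t$ whenever $\norm x\ge R_0$.
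\end{assumption}

\begin{assumption}[Loss]\label{a:L}
The gradient $\nabla\Ls$ is $L_\Ls$-Lipschitz, $\Ls(x^*)=0$ for some $x^*$, and the Polyak--{\L}ojasiewicz (PL) inequality $\norm{\nabla\Ls}^2\ge2\mu\Ls$ holds with $\mu>0$.
\end{assumption}

Define
\begin{gather*}
L_\Phi=1+B_J,\qquad G_0=L_\Ls\max\{1,\norm{x^*}\},\qquad \Gamma=G_0(1+B_u),\\
\kappa'=\kappa-B_u^2/2,\qquad C'_{drift}=C_{drift}+\kappa R_0^2+R_0B_u(1+R_0).
\end{gather*}
Then $\norm{J_t}\le L_\Phi$. Since $x^*$ minimizes $\Ls$, we have $\norm{\nabla\Ls(x)}\le L_\Ls\norm{x-x^*}\le G_0(1+\norm x)$. With the growth bound on $u_t$, we obtain for all $x$, $t$ and $h\in[0,1]$
\begin{equation}\label{eq:basic}
\norm{\nabla\Ls(x+hu_t(x))}\le\Gamma(1+\norm x),\qquad
\inner{x}{u_t(x)}\le-\kappa\norm x^2+C'_{drift}.
\end{equation}
Letting $\norm x\to\infty$ in Assumptions~\ref{a:u} and~\ref{a:dis} gives $\kappa\le B_u$, so $\kappa'\le1/2$. In particular, $\kappa'$ equals the constant $\min\{\kappa-B_u^2/2,1\}$ of \citet{zz}.

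\begin{assumption}[Stability]\label{a:stab}
We have $\kappa'>0$, and for some $r\in(0,1)$,
\begin{equation}\label{eq:stab}
\delta_{k+1}\ge r\delta_k\quad(0\le k<N),\qquad
c_\zeta^2\le\frac{\kappa'}{4L_\Phi^2\Gamma^2(1+1/r)}.
\end{equation}
\end{assumption}

For $r=\min_k\delta_{k+1}/\delta_k$ this is exactly their stability condition. The next two assumptions specify the remaining parameters in their theorem.

\begin{assumption}[Terminal Conditioning]\label{a:J}
There are $\epsilon_0,\lambda_{\min}>0$ such that $\frac12(J_tJ_s^\top+J_sJ_t^\top)(x)\succeq\lambda_{\min}I$ for all $x$ and all $t,s\in[1-\epsilon_0,1]$.
\end{assumption}

\begin{assumption}[Time Grid]\label{a:grid}
There are $\bar\Delta\in(0,\epsilon_0/2]$, $c_\Delta\in(0,1/2)$ and $\delta_{\min}>0$ such that $t_N\le1-\delta_{\min}$, all $\Delta t_k\le\bar\Delta$, and $\Delta t_k\le c_\Delta\delta_k$ whenever $t_k\ge1-\epsilon_0$.
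\end{assumption}

In \eqref{eq:target}, $\bar\zeta=c_\zeta\delta_{\min}$, $C_{final}\ge1/2$, and
\begin{equation}\label{eq:floor}
C_{floor}=\frac{512\,C_{E,3}^2(1+M_2)\,c_0}{225\,\mu\,c_\zeta\lambda_{\min}^2},\qquad
C_{E,3}=L_\Phi(1+B_u)+c_\Delta(B_u+L_t).
\end{equation}
Here $c_0$ is a parameter that their theorem requires to satisfy $c_0>2/c_\zeta$. The number $L_t\ge0$ is their time-regularity constant for $u$; any nonnegative value will do below. Finally,
\[
M_2=\max\Big\{\E\norm{x_0}^2,\ \frac{2(C_{loc}+d+1)}{\kappa'}\Big\},\qquad
C_{loc}=2C'_{drift}+B_u^2+\frac{B_u^4}{\kappa'}.
\]

\subsection{Stochastic Sampler Analysis}\label{sec:stoc}

\begin{lemma}[Second Moment]\label{lem:moment}
Under Assumptions~\ref{a:u}--\ref{a:stab}, the iterates \eqref{eq:stoc} satisfy $W_k:=\E\norm{x_k}^2\le M_2$ for $0\le k\le N$.
\end{lemma}

\begin{proof}
The claim holds for $k=0$; suppose it holds for some $k<N$. By \eqref{eq:basic} and $2B_u^2\norm x\le\kappa'\norm x^2+B_u^4/\kappa'$,
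\[
2\inner{x}{u_t(x)}+\norm{u_t(x)}^2
\le-2\kappa'\norm x^2+2B_u^2\norm x+B_u^2+2C'_{drift}
\le-\kappa'\norm x^2+C_{loc}.
\]
Since $\delta_k^2\le\delta_k$, this gives $\E\norm{\hat x_k}^2\le(1-\kappa'\delta_k)W_k+C_{loc}\delta_k$. By \eqref{eq:basic} and \eqref{eq:stab},
\[
c_\zeta^2\,\E\norm{g_k}^2\le2c_\zeta^2L_\Phi^2\Gamma^2(1+W_k)\le\tfrac12r\kappa'(1+W_k).
\]
As $t_{k+1}+\delta_{k+1}=1$, the update is the convex combination
\[
x_{k+1}=t_{k+1}\hat x_k+\delta_{k+1}\Big(\xi_k-\frac{c_\zeta\delta_k}{\delta_{k+1}}g_k\Big).
\]
The squared norm is convex, and $\xi_k$ is centered and independent of $g_k$. Hence
\begin{align*}
W_{k+1}&\le t_{k+1}\E\norm{\hat x_k}^2+\delta_{k+1}d+\frac{\delta_k^2}{\delta_{k+1}}\,c_\zeta^2\,\E\norm{g_k}^2\\
&\le\Big(1-\frac{\kappa'\delta_k}2\Big)W_k+\delta_k\Big(C_{loc}+d+\frac{\kappa'}2\Big)
\le\Big(1-\frac{\kappa'\delta_k}2\Big)M_2+\frac{\kappa'\delta_k}2M_2=M_2.\qedhere
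\end{align*}
\end{proof}

\begin{theorem}[Error Bound with Adaptive Guidance]\label{thm:stoc}
Consider the sampler \eqref{eq:stoc} under Assumptions~\ref{a:u}--\ref{a:stab}.
\begin{enumerate}[label=(\alph*)]
\item For $0\le k\le N$, we have $V_k\le C_*:=\Gamma^2(1+M_2)/\mu$.
\item If Assumption~\ref{a:J} holds and $c_0>2/c_\zeta$, then $C_*\le C_{floor}/36$. In particular,
\[
V_N\le C_{floor}/36\le C_{final}\bar\zeta+C_{floor}.
\]
\item Let $q=\min\{\bar\Delta,c_\Delta,1-r\}$. For each $\delta_{\min}\in(0,\delta_0)$ there is a grid from $t_0$ to $1-\delta_{\min}$ that satisfies Assumptions~\ref{a:stab} and~\ref{a:grid} and has $N\le\lceil q^{-1}\log(1/\delta_{\min})\rceil$. In the setting of (b), this grid attains every accuracy $\varepsilon>C_{floor}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By the PL inequality, \eqref{eq:basic} and Lemma~\ref{lem:moment},
\[
V_k\le\frac{\E\norm{\nabla\Ls(\hat x_k)}^2}{2\mu}\le\frac{\Gamma^2\,\E(1+\norm{x_k})^2}{2\mu}\le\frac{\Gamma^2(1+M_2)}{\mu}.
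\]

(b) Since $J_1=I$, Assumption~\ref{a:J} with $t=s=1$ gives $\lambda_{\min}\le1$. Also $C_{E,3}\ge1$, and \eqref{eq:stab} gives
\[
\frac{c_0}{c_\zeta}>\frac2{c_\zeta^2}\ge\frac{8L_\Phi^2\Gamma^2(1+1/r)}{\kappa'}\ge16\,\Gamma^2.
\]
Substituting into \eqref{eq:floor} yields $C_{floor}\ge\frac{512\cdot16}{225}C_*\ge36\,C_*$.

(c) Take $\delta_k=\max\{(1-q)^k\delta_0,\delta_{\min}\}$ and stop on reaching $\delta_{\min}$. Then $\Delta t_k\le q\delta_k$, which implies the step conditions in both assumptions. The count follows from $1-q\le e^{-q}$, and the accuracy from (b).
\end{proof}

\begin{remark}[Comparison with the Original Statement]
The hypotheses of the theorem of \citet{zz} include those of (b), so \eqref{eq:target} holds for every run that their theorem covers. Their further restrictions on $u$, $c_\zeta$ and $\bar\zeta$ are not used.

The step count in (c) is independent of $\varepsilon$ when $\delta_{\min}$ is fixed. It is $O(\log(1/\varepsilon))$ when $\bar\zeta=c_\zeta\delta_{\min}$ is taken of order $\varepsilon$. Their theorem also asks for a number of steps of order $\bar\zeta^{-1}\log(1/\bar\zeta)$ with $\delta_k\le c_0\bar\zeta$. This is unnecessary here, but it can be met by inserting grid points, since $c_0\bar\zeta>2\delta_{\min}$ and insertion preserves $\Delta t_k\le q\delta_k$. The count is then $O(\varepsilon^{-1}\log(1/\varepsilon))$, which still implies the stated $O(\varepsilon^{-2}\log(1/\varepsilon))$.
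\end{remark}

\subsection{Deterministic Sampler Analysis}

This subsection follows \citet{zz} and is independent of Theorem~\ref{thm:stoc}. We fix $x_0$, or condition on it.

\begin{assumption}[Interaction and Coercivity]\label{a:det}
There are $\beta_1,\beta_2\ge0$ with $|\inner{\nabla\Ls}{u_t}|\le\beta_1\norm{\nabla\Ls}^2+\beta_2$ everywhere, and $c_{coer}>0$ with $\inner{x}{\nabla\Ls(x)}\ge c_{coer}\norm x^2$ for $\norm x\ge R_0$.
\end{assumption}

Put $\kappa_{\rm eff}=\min\{\kappa,c_{coer}\}$, $\tilde G_0=G_0(1+\max\{B_J,B_u\})^2$, and
\begin{gather*}
C_d=4\max\{B_u^2,\tilde G_0^2\},\qquad C_g=B_J\Gamma+L_\Ls B_u,\qquad C_\beta=4C_g+C_d,\\
R_{disc}^2=\max\Big\{\norm{x_0}^2,\ 2R_0^2+2C_d\eta^2(1+R_0^2),\ \frac{2C_{drift}+C_\beta}{\kappa_{\rm eff}}+1\Big\}.
\end{gather*}

\begin{lemma}[Bounded Trajectory]\label{lem:traj}
Suppose Assumptions~\ref{a:u}--\ref{a:L} and~\ref{a:det} hold, $0<\eta<\min\{1,\kappa_{\rm eff}/(2C_\beta)\}$, and $G_c\ge\tilde G_0(1+R_{disc})$. Then the iterates \eqref{eq:det} satisfy $\norm{x_k}\le R_{disc}$, and no gradient is clipped.
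\end{lemma}

\begin{proof}
Assume $\norm{x_k}\le R_{disc}$. By \eqref{eq:basic}, $\norm{g_k}\le\tilde G_0(1+\norm{x_k})\le G_c$. Thus $x_{k+1}=x_k+\eta v_k$ with $v_k=t_ku_{t_k}(x_k)-\delta_kg_k$. The growth and Lipschitz bounds give
\begin{equation}\label{eq:v}
\norm{v_k}^2\le C_d(1+\norm{x_k}^2),\qquad
\norm{g_k-\nabla\Ls(x_k)}\le C_g\eta(1+\norm{x_k}).
\end{equation}
If $\norm{x_k}\le R_0$, then $\norm{x_{k+1}}^2\le2R_0^2+2\eta^2\norm{v_k}^2\le R_{disc}^2$. Otherwise dissipativity, coercivity and \eqref{eq:v} give
\[
\inner{x_k}{v_k}\le-\kappa_{\rm eff}\norm{x_k}^2+C_{drift}+2C_g\eta(1+\norm{x_k}^2),
\]
and therefore
\begin{align*}
\norm{x_{k+1}}^2&\le(1-2\eta\kappa_{\rm eff})\norm{x_k}^2+2\eta C_{drift}+C_\beta\eta^2(1+\norm{x_k}^2)\\
&\le(1-\eta\kappa_{\rm eff})\norm{x_k}^2+\eta\kappa_{\rm eff}R_{disc}^2\le R_{disc}^2.
\end{align*}
The last step uses $\eta\kappa_{\rm eff}\le1$, which follows from $C_\beta\ge4B_u^2\ge4\kappa_{\rm eff}^2$.
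\end{proof}

\begin{theorem}[Deterministic Error Bound]\label{thm:det}
In the setting of Lemma~\ref{lem:traj}, let $t_*=1/(1+\beta_1)$, $\tau=\min\{t_*,t_N\}$, $A=e^{2\mu(1+\beta_1)}$ and $\theta=(1+\eta)^{-2\mu}$. Put
\begin{align*}
\tilde C&=\eta\beta_2+\eta^2G_0C_g(1+R_{disc})^2+\tfrac12\eta^2L_\Ls C_d(1+R_{disc}^2),\\
\tilde C'&=\tilde C+\eta\beta_1G_0^2(1+R_{disc})^2.
\end{align*}
Then
\[
\Ls(x_N)\le A\Big(\frac{\epsilon}{\tau}\Big)^{2\mu}\Ls(x_0)+\frac{A\tilde C}{1-\theta}+\tilde C'\,\frac{\log(1+\beta_1)}{\log(1+\eta)}.
\]
\end{theorem}

These are the constants of \citet{zz}, whose analysis takes $t_N\ge t_*$.

\begin{proof}
Smoothness of $\Ls$, \eqref{eq:v} and Assumption~\ref{a:det} give
\[
\Ls(x_{k+1})\le\Ls(x_k)-\eta(1-t_k/t_*)\norm{\nabla\Ls(x_k)}^2+\tilde C.
\]
Let $m$ be the first index with $t_m\ge\tau$. For $k<m$, the PL inequality yields $\Ls(x_{k+1})\le e^{-\rho_k}\Ls(x_k)+\tilde C$ with $\rho_k=2\mu(\eta-\Delta t_k/t_*)$. Since $\sum_k\Delta t_k\le1$, a product of $j$ consecutive factors $e^{-\rho_k}$ is at most $A\theta^j$. Hence
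\[
\Ls(x_m)\le A\theta^m\Ls(x_0)+\frac{A\tilde C}{1-\theta},\qquad \theta^m=(\epsilon/t_m)^{2\mu}\le(\epsilon/\tau)^{2\mu}.
\]
At most $\log(1/t_*)/\log(1+\eta)$ steps remain, and each raises the loss by at most $\tilde C'$.
\end{proof}

\subsection{Hybrid Sampler Analysis}

As in \citet{zz}, a superscript $(hyb)$ means that $M_2$ is replaced by $\max\{R_{disc}^2,M_2\}$. The point $x_0$ is again fixed.

\begin{theorem}[Hybrid Error Bound]
Suppose the steps $k<K$ satisfy the hypotheses of Lemma~\ref{lem:traj} and the steps $k\ge K$ satisfy Assumption~\ref{a:stab}. Then $V_k\le C_*^{(hyb)}$ for $K\le k\le N$. If Assumption~\ref{a:J} holds and $c_0>2/c_\zeta$, then
\[
V_N\le C_{floor}^{(hyb)}/36\le C_{final}^{(hyb)}\bar\zeta+C_{floor}^{(hyb)}.
\]
A total of $O(\log(1/\epsilon)+\log(1/\delta_{\min}))$ steps suffices.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:traj} gives $\norm{x_K}\le R_{disc}$, and $K\le\log(1/\epsilon)/\log(1+\eta)$. Apply Theorem~\ref{thm:stoc} with initial point $x_K$ and initial time $t_K$.
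\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Why No Descent Is Needed}

In \eqref{eq:stoc}, the guidance and the unguided drift both have order $\delta_k$. A descent analysis that treats the drift as an error therefore leaves a floor proportional to $c_\zeta^{-2}$. The stability condition makes $c_\zeta$ small enough for dissipation to dominate the guidance. Part (b) of Theorem~\ref{thm:stoc} shows that the floor then exceeds the loss bound given by dissipation alone.

Our proof uses the size of $g_k$ but never its direction. Thus \eqref{eq:target} is a stability guarantee, and does not by itself show that guidance lowers the loss.

\subsection{Whether the Floor Can Be Removed}

Proposition~\ref{prop:lower} gives instances with $V_k\ge C_*/672$ at every step, however small $\bar\zeta$ is. In a remark, recalled in their hybrid theorem, \citet{zz} derive a smaller floor from an additional prediction consistency condition. Proposition~\ref{prop:pc} shows that this condition, as stated, contradicts the other hypotheses. Omitting the descent analysis therefore loses no case of that refinement. We make no claim about weaker, averaged versions of the condition.

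\section{Conclusion}\label{sec:conc}

The main error bound for FM4PDE follows, in a stronger form, from one second-moment recursion and a comparison of constants. A guarantee of vanishing loss would require further assumptions linking the velocity field to the loss, or guidance stronger than \eqref{eq:stab} permits.

\appendix
\section{Lower Bounds for the Stochastic Sampler}\label{app}

Neither result in this appendix is used in Section~\ref{sec:theory}.

\begin{proposition}[Necessity of the Floor]\label{prop:lower}
Let $d=1$, $u_t(x)=-x$, $\Ls(x)=(x-a)^2/2$ with $a\ge9$, and $x_0\sim\mathcal N(0,1)$. Assumptions~\ref{a:u}--\ref{a:L} and~\ref{a:J} hold. Under Assumption~\ref{a:stab}, $C_*/672\le V_k\le C_*$ for every $k$.
\end{proposition}

\begin{proof}
Take $B_u=B_J=\kappa=\mu=L_\Ls=1$, $R_0=C_{drift}=0$, $\epsilon_0=1/2$ and $\lambda_{\min}=1/4$. Then $\kappa'=1/2$, $C_{loc}=3$, $M_2=20$, $\Gamma=2a$ and $C_*=84a^2$. Since $\hat x_k=t_kx_k$, Lemma~\ref{lem:moment} gives $|\E\hat x_k|\le\sqrt{20}\le a/2$. By Jensen's inequality, $V_k\ge a^2/8=C_*/672$. The upper bound is Theorem~\ref{thm:stoc}(a).
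\end{proof}

Let $\E_k$ denote expectation given $x_0,\xi_0,\dots,\xi_{k-1}$. The one-step error of \citet{zz} is
\[
E_k=\E_k\hat x_{k+1}-\hat x_k+c_\zeta\delta_kJ_{t_{k+1}}(x_k)g_k.
\]
Prediction consistency requires $\E_k\norm{E_k}^2\le\epsilon_{pc}^2\delta_{k+1}^2$ in the final phase, for a constant $\epsilon_{pc}$. As $E_k$ is a function of $x_k$, this means $\norm{E_k}\le\epsilon_{pc}\delta_{k+1}$ almost surely.

\begin{proposition}[Failure of Prediction Consistency]\label{prop:pc}
Suppose Assumptions~\ref{a:u}--\ref{a:L} and~\ref{a:J} hold and $c_\zeta\delta_0\le\lambda_{\min}/(16L_\Ls L_\Phi^4)$, as the theorem of \citet{zz} requires. If $1\le k<N$ and $t_k\ge1-\epsilon_0$, then $E_k$ is not essentially bounded.
\end{proposition}

\begin{proof}
Write $s=t_{k+1}$ and $y=\hat x_k$. Substituting \eqref{eq:stoc} gives the identity
\[
E_k/\delta_{k+1}=\E_ku_s(x_{k+1})-y+c_\zeta\delta_k\nabla u_s(x_k)g_k.
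\]
Since $u_s$ is $B_J$-Lipschitz and $\E_k\norm{x_{k+1}-sy}\le\sqrt d+c_\zeta\delta_k\norm{g_k}$,
\[
\norm{E_k}/\delta_{k+1}\ge\norm{y-u_s(sy)}-B_J\sqrt d-2B_Jc_\zeta\delta_k\norm{g_k}.
\]
For $\norm y\ge1$, pairing with $y/\norm y$ and using \eqref{eq:basic} gives $\norm{y-u_s(sy)}\ge\norm y-C'_{drift}/s$. From $\norm{g_k}\le L_\Phi L_\Ls\norm{y-x^*}$ and $\lambda_{\min}\le1$ we get $2B_Jc_\zeta\delta_k\norm{g_k}\le\norm{y-x^*}/8$. Thus $\norm{E_k}\to\infty$ as $\norm y\to\infty$.

Assumption~\ref{a:J} at the times $t_k$ and $1$ shows that the symmetric part of $J_{t_k}$ is at least $\lambda_{\min}I$. Integrating along a segment gives $\norm{y-\Phi_{t_k}(0)}\ge\lambda_{\min}\norm{x_k}$. Finally, $x_k$ is not essentially bounded, because it contains the independent Gaussian summand $\delta_k\xi_{k-1}$.
\end{proof}

\end{document}
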